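# Limit Laws of the Local Polynomial Double-Smoothing Estimator of a Conditional Distribution Function with Dependent and Heavily Left-Truncated Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For left-truncated α-mixing data, Hong and Xiong proved pointwise asymptotic normality of the local polynomial double-smoothing estimator when the inverse truncation weights are bounded. We allow unbounded weights. We assume local regularity in the covariate, polynomial mixing, a pair bound that excludes clusters of large weights, and an integral condition that controls the estimation of the weights. If the weights have finite conditional variance, a functional central limit theorem holds on the whole line. If their truncated second moment is unbounded and regularly varying, the rate is slower and the limit is normal or stable. For bandwidths with $h_{n+1}/h_n\to1$, asymptotic normality holds if and only if this moment is slowly varying, and every nondegenerate limit is stable. An example shows that the integral condition is sharp for the uniform rate.

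**Keywords** local polynomial double-smoother; conditional distribution function; left-truncated data; α-mixing; stable law

**2000 Mathematics Subject Classification** 62G05; 62N02; 60F17

## 1 Introduction

Under left-truncation, a response $Y$ with distribution function $F$ is recorded with probability $G(Y)$, where $G$ is the distribution function of the truncation variable. Kernel estimators of the conditional distribution function $F(y|x)$ compensate by using the weights $1/G_n(Y_i)$, where $G_n$ is the estimator of [12].

For independent data, [9] studied the local constant estimator and [20] the local linear double-smoothing estimator. For α-mixing data, [11] treated local polynomial regression and [10] the conditional density. Hong and Xiong [8] introduced the local polynomial double-smoothing (LPDS) estimator for this model. They proved its asymptotic normality at a fixed $y$, assuming that $\alpha(k)=O(k^{-\gamma})$ with $\gamma>3$, that the bandwidth satisfies a blocking condition, and that the support endpoints satisfy $a_G<a_F$ and $b_G<b_F$.

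As far as we know, all distributional results for these estimators keep $1/G(Y)$ bounded. This excludes lifetimes and entry times that both start at zero. It also excludes the Gaussian design simulated in [8].

Unbounded weights have been treated in other problems. For independent data without covariates, [17] proved the central limit theorem for the Lynden-Bell estimator under $\int \mathrm dF/G<\infty$. Stable limits were obtained by [13] for inverse probability weighted means of independent data with known or parametric weights, by [15] for weighted empirical distributions under covariate shift, and by [14] for local regression with infinite-variance errors. In our problem the large weights are estimated nonparametrically, from dependent data, in the region where $G_n$ is least accurate.

We replace both endpoint conditions by the identifiability condition $a_G\le a_F$. Under conditions (B0)–(B6) of Section 3, which are implied by those of [8], we obtain three results.

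1. Theorem 3.1 gives the uniform rate and a functional limit whenever the truncated second moment of the weights is regularly varying. The limit is Gaussian at the usual rate, Gaussian at a slower rate, or stable with index in $[1,2)$.
2. Theorem 3.2 gives necessary and sufficient conditions for asymptotic normality and for the rate $\sqrt{nh_n}$, provided $h_{n+1}/h_n\to1$.
3. When the stable index exceeds $1+1/\gamma$, estimating $G$ has no first-order effect. Theorem 3.3 shows that for indices between $1$ and this threshold it can destroy the uniform rate, and identifies the critical bandwidth.

In the setting of [8], Theorem 3.1 turns pointwise convergence into convergence in $\ell^\infty(\mathbb R)$, requires only $\gamma>2$, and removes the blocking condition. For the pointwise normality of density estimators from complete data, a comparable mixing condition is due to [2], and [5] obtained it under minimal bandwidth conditions.

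Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 works out a Gaussian example. The proofs are in Section 5.

## 2 Estimator

### 2.1 Background for the left-truncation model

Under $\mathbb P$, let $T$ be independent of $(X,Y)$, and let $\theta=\mathbb P(Y\ge T)>0$. The observations $\omega_i=(X_i,Y_i,T_i)$ form a stationary sequence under $P$, with marginal law $\mathbb P(\,\cdot\mid Y\ge T)$ and mixing coefficients
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|: A\in\sigma(\omega_i,i\le j),\ B\in\sigma(\omega_i,i\ge j+k),\ j\ge1\}.$$
The expectations are $\mathbb E$ and $E$, and $\mathbb P_s,\mathbb E_s$ denote conditioning on $X=s$. The endpoints of the support of $F$ are $a_F,b_F$, and likewise for $G$. With $\bar F=1-F$,
$$E\phi(X_1,Y_1)=\theta^{-1}\mathbb E[G(Y)\phi(X,Y)],\quad P(T_1\in \mathrm dt)=\theta^{-1}\bar F(t)G(\mathrm dt),\tag{2.1}$$
and $C_0(t):=P(T_1\le t\le Y_1)=\theta^{-1}G(t)\bar F(t)$. Put
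$$C_n(t)=\frac1n\sum_{i=1}^nI(T_i\le t\le Y_i),\qquad G_n(t)=\prod_{i:\,T_i>t,\ nC_n(T_i)\ge2}\Big(1-\frac1{nC_n(T_i)}\Big).$$
We have omitted the zero factors from the product of [12]; see [17] for a similar device. This does not change the LPDS estimator on any sample for which its original weights are finite.

### 2.2 Estimator

Fix $x$ and an integer $p\ge0$. Let $K,\Lambda$ be kernels, let $\widetilde\Lambda$ be the distribution function of $\Lambda$, and let $h_n,b_n$ be bandwidths. Write $S_i=(X_i-x)/h_n$, $\mathbf v(s)=(1,s,\dots,s^p)^{\rm T}$ and $e_1=(1,0,\dots,0)^{\rm T}$. The LPDS estimator of [8] is
$$\widehat F(y|x)=\sum_{i=1}^nW_i\,\widetilde\Lambda\Big(\frac{y-Y_i}{b_n}\Big),\qquad W_i=e_1^{\rm T}\Big[\sum_{j=1}^n\frac{(K\mathbf v\mathbf v^{\rm T})(S_j)}{G_n(Y_j)}\Big]^{-1}\frac{(K\mathbf v)(S_i)}{G_n(Y_i)}.$$
It is defined arbitrarily if the matrix is singular. The equivalent kernel is $K^*=e_1^{\rm T}\mathbf S^{-1}\mathbf vK$, where $\mathbf S=\int K\mathbf v\mathbf v^{\rm T}$.

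With $S=(X-x)/h_n$ and $U=G(Y)$, the corresponding population fit is
$$F_n^\circ(y)=e_1^{\rm T}\{\mathbb E(K\mathbf v\mathbf v^{\rm T})(S)\}^{-1}\,\mathbb E\Big[(K\mathbf v)(S)\widetilde\Lambda\Big(\frac{y-Y}{b_n}\Big)\Big].\tag{2.2}$$
Thus $F_n^\circ(y)-F(y|x)$ is the ordinary smoothing bias, which does not involve $G$.

## 3 Assumptions and the Main Results

Throughout, $C$ and $c$ denote positive constants. We measure the severity of truncation by
$$D_s(u)=\mathbb E_s\min(U,u^2/U),\qquad D=D_x,\qquad V(u)=D(u)/u^2 .$$
By (2.1), $V(u)$ is proportional to the conditional second moment of the observed weight, capped at $1/u$. The function $D$ is continuous and nondecreasing, $D(u)\le u$, and $D(u)=o(u)$ by dominated convergence. As $u\downarrow0$, $V(u)$ increases to $V(0):=\mathbb E_x[1/G(Y)]\le\infty$.

Let $m_n=nh_nf_X(x)/\theta$, let $u_n$ be the smallest root of $m_nD(u)=1$, and set
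$$r_n=\frac1{m_nu_n}=\frac{D(u_n)}{u_n}=\Big(\frac{V(u_n)}{m_n}\Big)^{1/2}.$$
Then $u_n=O(m_n^{-1/2})$ and $r_n\to0$. Put $A_n(u)=\{|X-x|\le h_n,\ G(Y)\le u\}$. Our conditions are as follows.

**(B0)** $F$ and $G$ are continuous and $a_G\le a_F$. We choose the conditional laws so that $\mathbb P_s(U>0,\ Y\ge a_F)=1$.

**(B1)** $K$ and $\Lambda$ are bounded densities supported in $[-1,1]$. Also $h_n\to0$, $b_n\to0$ and $nh_n\to\infty$.

**(B2)** The density $f_X$ of $X$ is continuous and positive at $x$.

**(B3)** $F(\cdot|x)$ is continuous, and $\varpi(h):=\sup_{|s-x|\le h}\sup_y|F(y|s)-F(y|x)|\to0$ as $h\to0$. If $b_G\ge b_F$, then $\varpi(h)=O(h)$.

**(B4)** Uniformly in $|s-x|\le h_n$ and $u\ge1/m_n$,
$$D_s(u)/D(u)\to1,\qquad \mathbb P_s(U\le1/m_n)\le C\{\mathbb P_x(U\le1/m_n)+1/m_n\}.$$

**(B5)** There are $\gamma>2$ and $\lambda\in(0,1]$ with $\rho:=\lambda(1-1/\gamma)>1/2$ such that $\alpha(k)=O(k^{-\gamma})$ and, for $k\ge1$ and $u,v\in[1/m_n,1]$,
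$$P\{\omega_1\in A_n(u),\ \omega_{k+1}\in A_n(v)\}\le C\{h_n^2D(u)D(v)\}^{\lambda}.$$

**(B6)** With $\beta=(1+1/\gamma)/2$, we have $n^{-1/2}\int_{u_n}^1D(u)u^{-2-\beta}\,\mathrm du=o(r_n)$.

**Remark 3.1** Given (B3), condition (B4) holds if $s\mapsto\mathbb E_s[1/U]$ is finite and continuous at $x$. Indeed, $1/U$ is then uniformly integrable as $s\to x$. The function $I(U>\delta)\min(U/u^2,1/U)$ is unimodal in $Y$ and bounded by $1/\delta$, so its means under $\mathbb P_s$ and $\mathbb P_x$ differ by at most $2\varpi(h_n)/\delta$. Since $V\ge D(1)$ on $(0,1]$, the first half of (B4) follows. The second half follows from Markov's inequality.

**Remark 3.2** Condition (B6) is automatic in each of the following cases:

(a) $D(u)=O(u^{\kappa'})$ for some $\kappa'>1+1/\gamma$. This includes every slowly varying $V$.

(b) $nh_n^{\gamma+1}=O(1)$, whatever the truncation.

To see this, note that $D(u)\le V(u_n)u^2$ for $u\ge u_n$. In case (a), $D(u)\le CV(u_n)^{1/2}u^{1+\kappa'/2}$, so the left side of (B6) is $O(h_n^{1/2}r_n)$. In case (b), the bound $D(u)\le\min\{u,V(u_n)u^2\}$ shows that the integral is $O(V(u_n)^\beta)$. The left side is then $O(r_n\{h_n^\gamma V(u_n)\}^{1/(2\gamma)})$, and $V(u_n)=o(nh_n)$.

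If $D$ is regularly varying at zero, its index $\kappa$ lies in $[1,2]$, and $\kappa=2$ means that $V$ is slowly varying. Let $\xi_2\sim N(0,\int K^{*2})$. For $1<\kappa<2$, let $\xi_\kappa$ be the $\kappa$-stable variable with
$$\log Ee^{\mathrm it\xi_\kappa}=\frac{\kappa(2-\kappa)}2\int_{-1}^1\!\int_0^\infty\big\{e^{\mathrm itK^*(s)z}-1-\mathrm itK^*(s)z\big\}\frac{\mathrm dz}{z^{1+\kappa}}\,\mathrm ds .$$
For $\kappa=1$, replace the last $z$ in the braces by $z\wedge1$. Define $F_n^\dagger$ by (2.2) with the factor $\min(1,U/u_n)$ inserted in both expectations.

**Theorem 3.1** *Suppose that* (B0)–(B6) *hold and that $D$ is regularly varying with index $\kappa$. Let $\mathcal E_n=\widehat F(\cdot|x)-F_n^\circ$ if $\kappa>1$, and $\mathcal E_n=\widehat F(\cdot|x)-F_n^\dagger$ if $\kappa=1$. Then*
$$\sup_{y\in\mathbb R}|\mathcal E_n(y)|=O_P(r_n).\tag{3.1}$$

(i) *If $V(0)<\infty$, then $\sqrt{nh_n}\,\mathcal E_n$ converges weakly in $\ell^\infty(\mathbb R)$ to a centred Gaussian process with covariance*
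$$\frac{\theta\int K^{*2}}{f_X(x)}\ \mathbb E_x\frac{\{I(Y\le y)-F(y|x)\}\{I(Y\le y')-F(y'|x)\}}{G(Y)} .$$

(ii) *If $V(0)=\infty$, then for every $y_0>a_G$,*
$$r_n^{-1}\mathcal E_n\xrightarrow{D}\{1-F(\cdot|x)\}\,\xi_\kappa\quad\text{in }\ell^\infty[y_0,\infty).$$

(iii) *If $\kappa=2$ and $0<F(y|x)<1$, then $\mathcal E_n(y)/\widehat s_n\xrightarrow{D}N(0,1)$, where $\widehat s_n^{\,2}=\sum_iW_i^2\{I(Y_i\le y)-\widehat F(y|x)\}^2$.*

The converse requires no regular variation.

**Theorem 3.2** *Suppose that* (B0)–(B6) *hold, $h_{n+1}/h_n\to1$ and $0<F(y|x)<1$. Below, $c_n>0$ and $d_n$ are constants.*

(i) *$\{\widehat F(y|x)-d_n\}/c_n\xrightarrow{D}N(0,1)$ for some $c_n,d_n$ if and only if $V$ is slowly varying at zero.*

(ii) *$\sqrt{nh_n}\{\widehat F(y|x)-d_n\}=O_P(1)$ for some $d_n$ if and only if $V(0)<\infty$.*

(iii) *If $\{\widehat F(y|x)-d_n\}/c_n$ converges to a nondegenerate law, that law is stable.*

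Condition (B6) is used only to replace $G_n$ by $G$. The next result shows that it cannot be dropped.

**Theorem 3.3** *Let $\gamma>2$ and $1<\kappa<1+1/\gamma$. There is a stationary sequence with $D(u)\sim cu^\kappa$ which, for any choice in* (B1), *satisfies* (B0)–(B5) *with this $\gamma$ and $\lambda=1$, and has the following properties.*

(i) *If $nu_n^{1+1/\gamma}\to\infty$, then* (B6) *holds, and hence so does* (3.1).

(ii) *If $nu_n^{1+1/\gamma}\to0$, $p=0$ and $b_n\le u_n$, then $r_n^{-1}\sup_y|\mathcal E_n(y)|\xrightarrow{P}\infty$.*

For $h_n=n^{-\eta}$, the two cases are separated by $\eta=1-\kappa\gamma/(\gamma+1)$.

**Remark 3.3** Theorem 3.1(i) contains Theorem 3.1 of [8], after rescaling the kernels. The assumptions of [8] give (B0)–(B2) directly and (B3) by Pólya's theorem. As $U\ge G(a_F)>0$ there, Remarks 3.1 and 3.2 give (B4) and (B6). The set $A_n(u)$ is null for $u<G(a_F)$, and $D(u)\ge c$ otherwise. Hence the bounded pair densities of [8] give (B5) with $\lambda=1$.

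For the bias, write
$$F_n^\circ(y)=\iint K_n^*(s)F(y-b_nv|x+h_ns)\Lambda(v)\,\mathrm dv\,\mathrm ds,$$
where $K_n^*\to K^*$ uniformly and $\int s^jK_n^*=I(j=0)$ for $0\le j\le p$. Assume the smoothness condition (A3) of [8], and $\int v\Lambda=0$, which is implicit there. Taylor's formula gives
$$F_n^\circ(y)-F(y|x)=\frac{b_n^2}2\,\partial_y^2F(y|x)\!\int\! v^2\Lambda+\frac{h_n^{p+1}}{(p+1)!}\,\partial_x^{p+1}F(y|x)\!\int\! s^{p+1}K^*+o(b_n^2+h_n^{p+1}).$$

## 4 An Example

Let $(X_i)$ be a stationary Gaussian AR(1) sequence, and let $g$ be bounded and Lipschitz. Given $(X_i)$, draw the pairs $(Y_i,T_i)$ independently from $N(g(X_i),\sigma^2)\otimes N(\mu,1)$ conditioned on $Y\ge T$. This is a truncation model in which $f_X(s)$ is proportional to the density of $X_1$ divided by $\mathbb P_s(Y\ge T)$. The stationary version of the design in [8] has $\sigma=1/2$. Both endpoint conditions of [8] fail for every $\sigma$.

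Assume (B1) and $h_n^2\log n\to0$. Conditions (B0), (B2) and (B3) are immediate. For $|s-x|\le h_n$, the ratio $f(y|s)/f(y|x)$ tends to one uniformly on $|y|\le C\sqrt{\log n}$, and for large $C$ the remaining mass is at most $n^{-3}$. This gives (B4). Geometric mixing, bounded pair densities and conditional independence give (B5) with $\lambda=1$ and every $\gamma$.

Put $d=g(x)-\mu$ and $q=\Phi^{-1}(u)$, where $\Phi$ is the standard normal distribution function. Under $\mathbb P_x$, the density of $U$ is $\Phi'((q-d)/\sigma)/\{\sigma\Phi'(q)\}$. By Mills' ratio it is regularly varying with index $\sigma^{-2}-1$. Karamata's theorem [1] gives $\kappa=\min(2,1+\sigma^{-2})$, and Remark 3.2(a) gives (B6). Theorem 3.1 yields Table 1.

Table 1: Order of the stochastic error and its limit law.

| Parameters | Order of $r_n$ | Limit |
|---|---|---|
| $\sigma<1$, or $\sigma=1$ and $d>0$ | $(nh_n)^{-1/2}$ | Gaussian process |
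| $\sigma=1$, $d=0$ | $\{\log(nh_n)/(nh_n)\}^{1/2}$ | normal |
| $\sigma=1$, $d<0$ | $(nh_n)^{-1/2+o(1)}$ | normal |
| $\sigma>1$ | $(nh_n)^{-1/(1+\sigma^2)+o(1)}$ | stable, index $1+\sigma^{-2}$ |

## 5 Proofs of the Main Results

Conditions (B0)–(B5) are in force, $n$ is large, and $h=h_n$. Put $J=I(|S|\le1)$ and $Z=Ju_n/U$. We write $J_i,U_i,Z_i$ for their values at $\omega_i$. By (2.1),
$$nE[J\phi(S,Y)]=m_n\int_{-1}^1\frac{f_X(x+hs)}{f_X(x)}\,\mathbb E_{x+hs}[U\phi(s,Y)]\,\mathrm ds.\tag{5.1}$$
Hence $nE(Z^2\wedge1)\le C$, and $P\{A_n(u)\}\le ChD(u)$ for $u\ge1/m_n$.

We use the inequality $|\mathrm{Cov}(\xi,\eta)|\le4\alpha(k)\|\xi\|_\infty\|\eta\|_\infty$ for variables separated by $k$ steps [16], and the bound $\sum_{k\ge1}\min(k^{-\gamma},a)\le Ca^{1-1/\gamma}$.

The first two lemmas adapt the telescoping of covariances in Lindeberg's method and the random-sign argument of Rio [16]; see also [5]. The second also uses the smooth maximum familiar from [3].

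**Lemma 5.1** *Let $\mathbf f=(f_1,\dots,f_N)$ have components with disjoint supports and $|f_a|\le c_aI_{A_n(v_a)}$, where $v_a\in[1/m_n,1]$. Let $\Psi\in C^2(\mathbb R^N)$ satisfy $|\partial_a\partial_b\Psi|\le\ell_a\ell_b$. If the $\omega_i^*$ are independent copies of $\omega_1$, then*
$$\Big|E\Psi\Big(\sum_{i\le n}\mathbf f(\omega_i)\Big)-E\Psi\Big(\sum_{i\le n}\mathbf f(\omega_i^*)\Big)\Big|\le Cn\Big[\sum_a\ell_ac_a\{hD(v_a)\}^\rho\Big]^2 .$$

**Proof** Put $\Sigma_i=\sum_{l\le i}\mathbf f(\omega_l)$ and $\Psi_i(s)=E\Psi(s+\sum_{l>i}\mathbf f(\omega_l^*))$. Let $\eta_{a,t}=I(0<t<f_a)-I(f_a<t<0)$, and let $\mathbf e_a$ be the $a$th unit vector. As the supports are disjoint,
$$\Psi_i(s+\mathbf f)-\Psi_i(s)=\sum_a\int_{-c_a}^{c_a}\partial_a\Psi_i(s+t\mathbf e_a)\,\eta_{a,t}\,\mathrm dt .$$
Replacing one observation at a time shows that the difference to be bounded equals
$$\sum_i\sum_a\int_{-c_a}^{c_a}\mathrm{Cov}\{\partial_a\Psi_i(\Sigma_{i-1}+t\mathbf e_a),\eta_{a,t}(\omega_i)\}\,\mathrm dt .$$
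Telescope the first argument along $\Sigma_0,\dots,\Sigma_{i-1}$, and split each increment according to the support containing $\omega_l$. This writes it as a constant plus $\sum_{l<i}\sum_b\xi_{l,b}$. Here $\xi_{l,b}$ depends only on $\omega_1,\dots,\omega_l$, and $|\xi_{l,b}|\le\ell_a\ell_bc_bI_{A_n(v_b)}(\omega_l)$. By (B5),
$$|\mathrm{Cov}\{\xi_{l,b},\eta_{a,t}(\omega_i)\}|\le C\ell_a\ell_bc_b\min\big[(i-l)^{-\gamma},\{h^2D(v_a)D(v_b)\}^\lambda\big].$$
Summation gives the result. □

Let $0\le w\le1$ be a function of $\omega$ with $Ew>0$, let $\Theta$ denote either $Y$ or $T$, and put
$$\nu(t)=\sum_{i\le n}\big\{w(\omega_i)I(\Theta_i\le t)-E[wI(\Theta\le t)]\big\}.$$
By continuity of $F$ and $G$, the line has nested partitions into $2^l$ intervals of equal mass under $E[wI(\Theta\in\cdot)]$. We call these the cells of level $l$. Let $O_l$ be the supremum over $t$ of the distance from $\nu(t)$ to the interval spanned by the values of $\nu$ at the ends of the cell containing $t$.

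**Lemma 5.2** *There is $c'>0$ such that $EO_l\le C2^{-c'l}\sqrt{nd}$ for all $l\ge0$ in each of the following cases:*

(a) *$d=(Ew)^{1-1/\gamma}$;*

(b) *$w\le I_{A_n(v)}$ with $v\in[1/m_n,1]$, and $d=ChD(v)\ge Ew$.*

*In case* (a) *we also have $E\sup_t|\nu(t)|\le C\sqrt{nd}$.*

**Proof** Put $\mu=Ew$ in case (a) and $\mu=d$ in case (b). Let $\chi=\sup_{k\ge1}E[w(\omega_1)w(\omega_{k+1})]$ and $c=(1-1/\gamma)(1-1/(2\rho))$. In both cases $Ew\le\mu\le d$ and
$$\min(\chi,\mu\eta)^{1-1/\gamma}\le Cd\eta^c,\qquad0<\eta\le1.\tag{5.2}$$
In case (b), this holds because the left side is at most $C\min(\mu^{2\rho},\eta^{1-1/\gamma})$.

Write $\Sigma=\sqrt{nd}$ and $Q=n\mu/\Sigma$. If $2^l>Q^2$, monotonicity of the uncentred process gives $O_l\le n\mu2^{-l}\le2^{-l/2}\Sigma$. We may therefore assume $l\le L:=\lfloor\log_2Q^2\rfloor$.

Fix a level $k\le L$. Let $f_j$ be the restriction of $w$ to its $j$th cell, so that $Ef_j=a:=2^{-k}Ew$. Let $\mathcal R_k$ be the range over $j$ of the sums $\sum_if_j(\omega_i)$. Take $\tau=2^{ck/8}/\Sigma$. Then
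$$\tau\le\tau d/\mu=2^{ck/8}/Q\le2^{-k/4}.$$
For $\varepsilon=\pm1$, define
$$H_i=\log\sum_je^{\varepsilon\tau\sum_{r\le i}f_j(\omega_r)},\qquad q_{ij}=e^{\varepsilon\tau\sum_{r\le i}f_j(\omega_r)-H_i},\qquad B_i=\sum_jq_{i-1,j}f_j(\omega_i).$$
The inequalities $\log z\le z-1$ and $e^z\le1+z+z^2$ for $|z|\le1$ give
$$H_i-H_{i-1}\le(\varepsilon\tau+\tau^2)B_i.\tag{5.3}$$
The increments $\delta_{rj}=q_{rj}-q_{r-1,j}$ satisfy $\sum_j\delta_{rj}=0$ and $\sum_j|\delta_{rj}|\le C\tau B_r\le C\tau w(\omega_r)$. Since $q_{0j}$ is deterministic,
$$EB_i-a=\sum_{r<i}\sum_j\mathrm{Cov}\{\delta_{rj},f_j(\omega_i)\}.$$

We bound the inner sum in two ways. It is the average, over independent random signs $s_j$, of $\mathrm{Cov}\{\sum_js_j\delta_{rj},\sum_js_jf_j(\omega_i)\}$. Its modulus is thus at most $C\tau\alpha(i-r)$. It also equals $E\sum_j\delta_{rj}f_j(\omega_i)$, so its modulus is at most $C\tau\min(\chi,M)$, where $M=\max_{r\le n}EB_r\le\mu$. Hence
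$$|EB_i-a|\le C\tau\min(\chi,M)^{1-1/\gamma}.$$
By (5.2) with $\eta=1$, we get $M\le a+C\tau d\le C\mu2^{-k/4}$. A second use of (5.2) gives $|EB_i-a|\le C\tau d2^{-ck/4}$. Now sum (5.3) over $i$ and over both signs:
$$\tau E\mathcal R_k\le2k\log2+Cn\tau^2d2^{-ck/4}\le C(k+1).$$

Let $\nu_k$ interpolate $\nu$ on the cells of level $k$, linearly in the mass. Then $O_l\le\|\nu-\nu_l\|_\infty$ and $\|\nu_k-\nu_{k-1}\|_\infty\le\mathcal R_k$. Monotonicity gives
$$\|\nu-\nu_L\|_\infty\le\mathcal R_L+2^{-L}\sum_iw(\omega_i).$$
The last term has mean at most $C2^{-L/2}\Sigma$. Summing over $k$ proves the claim with $c'=c/9$.

Finally, $\sup_t|\nu(t)|\le|\nu(\infty)|+O_0$, and in case (a) we have $\mathrm{Var}\,\nu(\infty)\le Cn\{\mu+\sum_k\min(\alpha(k),\mu)\}\le Cnd$. □

**Lemma 5.3** *Let $f=f_n$ satisfy $|f|\le L(Z\wedge1)$ with $L$ fixed, and put $\nu^f(y)=\sum_i\{f(\omega_i)I(Y_i\le y)-E[fI(Y\le y)]\}$. Then*
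$$E\exp\Big\{\mathrm i\sum_{j\le n}f(\omega_j)\Big\}=\exp\{nE(e^{\mathrm if}-1)\}+o(1),\tag{5.4}$$
*and, for $t>0$ and an absolute constant $C$,*
$$\limsup_nP\Big(\sup_y|\nu^f(y)|>t\Big)\le Ct^{-4}\limsup_n\{(nEf^2)^2+nEf^4\}.\tag{5.5}$$

**Proof** Choose $N$ with $2^{-N-1}<u_n\le2^{-N}$. Split $\{J=1\}$ into the shells $\{2^{-j-1}<U\le2^{-j}\}$, $0\le j<N$, and the last shell $\{U\le2^{-N}\}$. On shell $j$ we have $|f|\le c_j:=2^{j+1}Lu_n$. For $v\ge u_n$ we have $m_nD(v)\le(v/u_n)^2$ and $D(v)\le v$. Thus, with $\delta=(\rho-1/2)/4$,
$$c_j\{nhD(2^{-j})\}^{1/2}\le C,\qquad c_j\{hD(2^{-j})\}^\rho\le Cn^{-1/2}(h2^{-j})^{4\delta}.\tag{5.6}$$

Apply Lemma 5.1 to the restrictions of $f$ to the shells, with $\Psi$ the cosine or sine of the sum of the coordinates. The left side of (5.4) is then $(Ee^{\mathrm if})^n+O(h^{8\delta})$. Since $n(E|f|)^2\le Cnh^2u_n^2\le Ch$, (5.4) follows.

For (5.5) we may assume $f\ge0$ and replace $t$ by $3t$. Fix $l_0$. Apply Lemma 5.2(b) to the restriction of $f/c_j$ to shell $j$, at level $l_0+\lfloor\delta j\rfloor$, ignoring shells of zero mass. Let $\mathcal G$ be the set of right endpoints of the resulting cells within the shells. By (5.6),
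$$E\Big\{\sup_y|\nu^f(y)|-\max_{y\in\mathcal G}|\nu^f(y)|\Big\}\le C2^{-c'l_0}.\tag{5.7}$$

Take a smooth $\varphi$ with $I_{[-t,t]}\le\varphi\le I_{[-2t,2t]}$. Regard $\Psi=\prod_{y\in\mathcal G}\varphi(\nu^f(y))$ as a function of the cell sums. A cell of shell $j$ enters only the factors belonging to shells $0,\dots,j$, and there are at most $C2^{l_0+\delta j}$ of these. Lemma 5.1 therefore applies with $\ell_a=C_{l_0,t}2^{\delta j}$ for cells of shell $j$. By (5.6), the error is at most
$$C_{l_0,t}\,h^{8\delta}\Big(\sum_j2^{2\delta j}2^{-4\delta j}\Big)^2\to0.$$
Hence $P(\max_{\mathcal G}|\nu^f|>2t)\le P(\sup|\nu^{f*}|>t)+o(1)$, where $\nu^{f*}$ is built from the $\omega_i^*$. Symmetrization and the inequalities of Lévy and Khintchine [18] give
$$E\sup|\nu^{f*}|^4\le CE\Big\{\sum_if^2(\omega_i^*)\Big\}^2\le C\{(nEf^2)^2+nEf^4\}.$$
Combine this with (5.7), and let $n\to\infty$ and then $l_0\to\infty$. □

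We describe the possible limits by canonical measures, as in [6, Chapter XVII]. Define finite measures $\Pi_{n,s}$ on $[0,\infty]$, and the transform of any such measure $\Pi$, by
$$\int\phi\,\mathrm d\Pi_{n,s}=m_n\mathbb E_s\big[U\{(u_n/U)^2\wedge1\}\phi(u_n/U)\big],\qquad \widehat\Pi(t)=\int\frac{t^2z^2\wedge1}{z^2\wedge1}\,\Pi(\mathrm dz).$$
The last integrand is extended continuously to $z=0$ and $z=\infty$. We have $\widehat\Pi_{n,s}(t)=m_nD_s(tu_n)$, so $\Pi_{n,x}$ is a probability measure.

As a function of $t^2$, $\widehat\Pi$ is concave with right derivative $\int_{z<1/t}(z^2\vee1)\Pi(\mathrm dz)$. Also $\widehat\Pi(0+)=\Pi\{\infty\}$. Thus $\widehat\Pi$ determines $\Pi$, and by compactness weak convergence is equivalent to pointwise convergence of the transforms.

Call a subsequence *regular with limit $\Pi$* if $\Pi_{n,x}\to\Pi$ along it and $\Pi\{\infty\}=0$. By (B4), $\Pi_{n,x+hs}\to\Pi$ for each $|s|\le1$. So (5.1) gives, for bounded $\phi$ continuous in $z\in[0,\infty)$,
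$$nE[(Z^2\wedge1)\phi(S,Z)]\to\int_{-1}^1\!\int\phi(s,z)\,\Pi(\mathrm dz)\,\mathrm ds.\tag{5.8}$$
Moreover,
$$\limsup_nP\Big(\max_iZ_i\ge R\Big)\le C\widehat\Pi(1/R)\to0\quad\text{as }R\to\infty.\tag{5.9}$$

Fix $y_*$ with $0<F(y_*)<1$, taking $y_*>b_G$ if $b_G<b_F$. The estimator is unchanged when $G_n$ is replaced by $\widetilde G_n=G_nG(y_*)/G_n(y_*)$. Put $\widehat Z_i=J_iu_n/\widetilde G_n(Y_i)$.

**Lemma 5.4** *Under* (B6), *$\sum_i|\widehat Z_i-Z_i|=o_P(1)$ along every regular subsequence.*

**Proof** *Step 1: one interval.* For $j\ge0$ put $v=2^{-j}$. Let $\mathcal I$ be the closure of one of the intervals
$$\{t\le y_*:v/2<G(t)\le v\},\qquad\{t>y_*:v/2<\bar F(t)\le v\},$$
ignoring empty ones. Take $w=I\{G(T)\le v\}$ for the first and $w=I\{\bar F(Y)\le v\}$ for the second. Then $Ew\le v/\theta$, and $w(\omega_i)=1$ whenever $T_i\le t\le Y_i$ for some $t\in\mathcal I$.

Let $G^*$ be the distribution function of $T_1$, and $G_n^*$ its empirical version. Write $\operatorname{osc}$ for oscillation, and define
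$$\Delta=v^{-1}\Big\{\sup_{\mathcal I}|C_n-C_0|+\operatorname{osc}_{\mathcal I}(G_n^*-G^*)\Big\}+n^{-1/2}v^{-\beta}.$$
On $\mathcal I$ we have $nC_n(t)=\sum_iw(\omega_i)\{I(T_i\le t)-I(Y_i<t)\}$. Lemma 5.2(a) therefore gives $E\Delta\le Cn^{-1/2}v^{-\beta}$.

On $\mathcal I$, $C_0\ge cv$. Also $1/C_0$ has total variation at most $C/v$, being a product of two monotone functions. If $\Delta\le c_0$ for a small constant $c_0$, then $C_n\ge C_0/2$ on $\mathcal I$, the $G_n^*$-mass of $\mathcal I$ is at most $Cv$, and $(nv)^{-1}\le\Delta$.

A factor of $G_n$ with $nC_n(T_i)=k$ has logarithm within $k^{-2}$ of $-1/k$, and this is also true of an omitted factor. Since $\mathrm dG^*/C_0=\mathrm dG/G$, the increment of $\log(\widetilde G_n/G)$ over any subinterval of $\mathcal I$ is
$$\int\Big(\frac1{C_n}-\frac1{C_0}\Big)\mathrm dG_n^*+\int\frac{\mathrm d(G_n^*-G^*)}{C_0}+O\Big(\frac1{nv}\Big).$$
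Integrating the second term by parts, we obtain
$$\operatorname{osc}_{\mathcal I}\log(\widetilde G_n/G)\le C\Delta\quad\text{when }\Delta\le c_0.\tag{5.10}$$
Write $\Delta_j^-$ and $\Delta_j^+$ for $\Delta$ on the lower and upper intervals, and zero if the interval is empty.

*Step 2: observations with $Y_i\le y_*$.* Fix $\epsilon\in(0,1)$ and let $\mathcal J=\{j:2^{-j}>\epsilon u_n\}$. Restricting the integral in (B6) to $[u_n,2u_n]$ shows that $n^{-1/2}u_n^{-\beta}\to0$. Hence $\sum_{\mathcal J}\Delta_j^-=o_P(1)$.

On the event $\{\max_iZ_i<1/\epsilon,\ \sum_{\mathcal J}\Delta_j^-\le c_0\}$, (5.10) gives
$$\sum_{Y_i\le y_*}|\widehat Z_i-Z_i|\le C\sum_{j\in\mathcal J}\Delta_j^-\sum_iZ_iI(\epsilon u_n<U_i\le2^{-j}).$$
By (5.5), the inner sums differ from their means $M_j$ by $O_P(1)$, uniformly in $j$. Moreover $M_j\le Cr_n^{-1}\sum_{k\in\mathcal J,k\ge j}2^kD(2^{-k})$. As $D(u)\le D(2u)\le4D(u)$,
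$$\sum_{\mathcal J}M_jE\Delta_j^-\le\frac C{r_n\sqrt n}\sum_{k\in\mathcal J}2^{k(1+\beta)}D(2^{-k})\le\frac{C_\epsilon}{r_n\sqrt n}\int_{u_n}^1\frac{D(u)}{u^{2+\beta}}\mathrm du\to0.$$
Letting $\epsilon\to0$ and using (5.9) settles these observations.

*Step 3: observations with $Y_i>y_*$.* If $b_G<b_F$, then $\widetilde G_n=G=1$ above $y_*$, and there is nothing to prove. Otherwise, both functions are at least $G(y_*)$ there. So (5.10) gives $|\widehat Z_i-Z_i|\le Cu_nJ_i\psi(Y_i)$, where
$$\psi(y)=\min\Big[1,\sum_j\Delta_j^+I\{y>y_*,\bar F(y)\le2^{-j}\}\Big]$$
is nondecreasing. With $f=u_nJ$,
$$u_n\sum_iJ_i\psi(Y_i)\le nu_n\sum_j\Delta_j^+P\{J=1,\bar F(Y)\le2^{-j}\}+\Big|\int\psi\,\mathrm d\nu^f\Big|.\tag{5.11}$$

Integrate $1-F(y|s)$ over $|s-x|\le c\{1-F(y|x)\}$. By (B2) and the Lipschitz bound in (B3), this gives $\bar F(y)\ge c\{1-F(y|x)\}^2$. Consequently
$$P\{J=1,\bar F(Y)\le v\}\le C\min\{v,h(\sqrt v+h)\}\le C\min(v,h\sqrt v).$$
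Since $1/2<\beta<1$, the first term in (5.11) has mean at most $C\sqrt n\,u_nh^{2-2\beta}\le Ch^{1/2-1/\gamma}\to0$.

Write $\psi$ as an integral of indicators of half-lines. For fixed $y_1<b_F$, the second term is then at most
$$2\psi(y_1)\sup|\nu^f|+2\sup_{y\ge y_1}|\nu^f(y)-\nu^f(y_1)|.$$
Here $\psi(y_1)=o_P(1)$ and $\sup|\nu^f|=O_P(1)$. Also $nEf^4\to0$, and $\limsup_nnE[f^2I(Y>y_1)]\le C\{1-F(y_1|x)\}$, which tends to zero as $y_1\uparrow b_F$. By (5.5), the second term is $o_P(1)$. □

For bounded $g$, possibly vector or matrix valued, and $y\le\infty$, put
$$\zeta_n^g(y)=\sum_ig(S_i)Z_iI(Y_i\le y)-nE[g(S)(Z\wedge1)I(Y\le y)],\qquad\zeta_n=\zeta_n^{K^*}.$$

**Lemma 5.5** *Assume* (B6). *Along a regular subsequence with limit $\Pi$, we have $\sup|\zeta_n|=O_P(1)$ and, uniformly in $y$,*
$$\frac{\widehat F(y|x)-F_n^\dagger(y)}{r_n}=\int\{\zeta_n(y-b_nv)-F(y-b_nv|x)\zeta_n(\infty)\}\Lambda(v)\,\mathrm dv+o_P(1).\tag{5.12}$$
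*Moreover $\zeta_n(\infty)\xrightarrow{D}\xi_\Pi$, where*
$$\log Ee^{\mathrm it\xi_\Pi}=\int_{-1}^1\!\int\frac{e^{\mathrm itK^*(s)z}-1-\mathrm itK^*(s)(z\wedge1)}{z^2\wedge1}\,\Pi(\mathrm dz)\,\mathrm ds.\tag{5.13}$$
*If $V(0)=\infty$ and $y_0>a_G$, the left side of* (5.12) *converges weakly to $\{1-F(\cdot|x)\}\xi_\Pi$ in $\ell^\infty[y_0,\infty)$.*

**Proof** On $\{\max_iZ_i<R\}$, the process $\zeta_n^g$ differs from $\nu^{g(S)(Z\wedge R)}$ by at most $CRnP(Z>1)\le CR$. Thus (5.5) and (5.9) give $\sup|\zeta_n^g|=O_P(1)$. Put
$$\mathbf A=r_nnE[(K\mathbf v\mathbf v^{\rm T})(S)(Z\wedge1)],\qquad\mathbf a(y)=r_nnE[(K\mathbf v)(S)(Z\wedge1)I(Y\le y)].$$
For $|s-x|\le h$ we have $\mathbb P_s(U\le u_n)\le\mathbb P_x(U\le u_n)+\varpi(h)\to0$. So (5.1) gives $\mathbf A\to\mathbf S$ and $\mathbf A^{-1}\mathbf a(y)\to F(y|x)e_1$ uniformly in $y$.

Let $\mathbf A'$ and $\mathbf a'$ be the sample versions, with weights $r_n\widehat Z_i$. By Lemma 5.4, uniformly in $y$,
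$$\mathbf A'-\mathbf A=r_n\{\zeta_n^{K\mathbf v\mathbf v^{\rm T}}(\infty)+o_P(1)\},\qquad\mathbf a'-\mathbf a=r_n\{\zeta_n^{K\mathbf v}+o_P(1)\}.$$
Insert these in the identity
$$\mathbf A'^{-1}\mathbf a'-\mathbf A^{-1}\mathbf a=\mathbf A'^{-1}\{\mathbf a'-\mathbf a-(\mathbf A'-\mathbf A)\mathbf A^{-1}\mathbf a\}.\tag{5.14}$$
Since $\widetilde\Lambda((y-Y)/b_n)=\int I(Y\le y-b_nv)\Lambda(v)\mathrm dv$, (5.12) follows.

Next, reduce $tK^*(S)Z$ modulo $2\pi$ to $(-\pi,\pi]$. The result is bounded by a multiple of $Z\wedge1$, so (5.4) and (5.8) give (5.13).

Finally, suppose $V(0)=\infty$ and $a_G<y_1<y_0$. On $\{Y>y_1\}$ we have $Z\le1$ for large $n$, and
$$nE[Z^2I(Y>y_1)]\le Cm_nu_n^2=C/V(u_n)\to0.$$
By (5.5), $\sup_{y\ge y_1}|\zeta_n(y)-\zeta_n(\infty)|=o_P(1)$. The last assertion follows from (5.12) and the uniform continuity of $F(\cdot|x)$. □

**Proof of Theorem 3.1** We have $\widehat\Pi_{n,x}(t)\to t^\kappa$, so the whole sequence is regular. If $\kappa=2$, then $\Pi$ is the point mass at zero. Otherwise,
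$$\Pi(\mathrm dz)=\tfrac12\kappa(2-\kappa)(z^2\wedge1)z^{-1-\kappa}\mathrm dz .$$
Lemma 5.5 proves (3.1) and (ii) with the centring $F_n^\dagger$ and the limit $\xi_\Pi$. This settles $\kappa=1$.

*Change of centring.* Let $1<\kappa'<\kappa$. Potter's bound [1] gives $D(tv)\le Ct^{\kappa'}D(v)$ for $t,v\le1$. Summing $\mathbb P_s(v/2<U\le v)\le2D_s(v)/v$ over dyadic scales with $s=x$ gives $\mathbb P_x(U\le v)\le CD(v)/v$. Summing down to the scale $1/m_n$ and using both parts of (B4), we then get
$$\mathbb P_s(U\le v)\le C\{D(v)/v+1/m_n\},\qquad |s-x|\le h,\quad v\in[1/m_n,1].$$
By (5.1), $nE(Z-R)^+\le C(R^{1-\kappa'}+u_n)$ for fixed $R\ge1$ and large $n$. Together with (5.8), this shows that
$$nE[g(S)(Z-1)^+]\to\int_{-1}^1g\cdot\int(z-1)^+\,\Pi(\mathrm dz).$$

Apply (5.14) with $\mathbf A',\mathbf a'$ the population quantities having $Z$ in place of $Z\wedge1$. It follows that $(F_n^\circ-F_n^\dagger)/r_n$ has the expansion (5.12), with $\zeta_n(y)$ replaced by $nE[K^*(S)(Z-1)^+I(Y\le y)]$. This quotient is therefore uniformly bounded, and it tends to zero uniformly if $\kappa=2$.

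If $\kappa<2$, it converges uniformly on $[y_0,\infty)$ to $\{1-F(y|x)\}\int K^*\int(z-1)^+\Pi(\mathrm dz)$. Subtracting this limit changes $z\wedge1$ to $z$ in the numerator of (5.13). This proves (3.1) and (ii).

*Part* (i). Let $\kappa=2$. By (5.8), $nE(Z\wedge1)^3\to0$. Hence, with probability tending to one, $\max_iZ_i\le1$ and $\zeta_n=\nu^f$ for $f=K^*(S)(Z\wedge1)$. Also $nEf^2\to\int K^{*2}$. For $y>a_G$, (5.1) and (B3) give
$$nE[f^2I(Y>y)]\to\{1-\Gamma(y)\}\int K^{*2},\qquad1-\Gamma(y):=\frac{\mathbb E_x[I(Y>y)/U]}{V(0)}.\tag{5.15}$$

If $V(0)<\infty$, then $\Gamma$ is a continuous distribution function and (5.15) holds for all $y$. Apply (5.4) to linear combinations of the functions $fI(Y\le y)$, and expand the exponential to second order. The finite-dimensional laws of $\zeta_n$ converge to those of $\|K^*\|_2\,\mathbb W\circ\Gamma$, where $\mathbb W$ is Brownian motion.

Divide the line into $k$ intervals of $\Gamma$-mass $1/k$. By (5.5), the probability that $\zeta_n$ oscillates by more than $t$ on one of them has upper limit at most $C/(kt^4)$. This proves weak convergence in the supremum norm [18, Section 1.5].

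The limit has uniformly continuous paths, so the convolution in (5.12) does not change it. Since $nhr_n^2\to\theta V(0)/f_X(x)$, part (i) follows.

*Part* (iii). We have $W_i=r_n\widehat Z_ie_1^{\rm T}\mathbf A'^{-1}(K\mathbf v)(S_i)$ and $\sum_iZ_i^2=O_P(1)$. Put $f_y=f\{I(Y\le y)-F(y|x)\}$. Lemma 5.4 and the triangle inequality in $\mathbb R^n$ give
$$\widehat s_n^{\,2}/r_n^2=\sum_if_y^2(\omega_i)+o_P(1).$$
Since $nEf_y^4\to0$, (5.5) shows that this equals $nEf_y^2+o_P(1)$. By (5.15), $nEf_y^2$ converges to the asymptotic variance of $\mathcal E_n(y)/r_n$, whether or not $V(0)$ is finite. That variance is positive. □

**Proof of Theorem 3.2** Sufficiency in (i) and (ii) follows from Theorem 3.1.

(i) Suppose $V$ is not slowly varying, so that $V(0)=\infty$. We construct a regular subsequence by an argument of Pólya-peak type [1]. As $V$ is monotone, there are $\eta\in(0,1)$ and $v_k\to0$ with $V(v_k/2)\ge(1+\eta)V(v_k)$. Let $w_k$ maximize $D(u)/\sqrt u$ on $(0,v_k]$. The maximum exists because $D(u)\le u$. Then
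$$D(tw_k)\le\sqrt t\,D(w_k)\quad(t\le1),\qquad V(w_k/2)\ge(1+\eta)V(2w_k).\tag{5.16}$$
The second inequality follows from monotonicity if $w_k>v_k/2$, and from $D(2w_k)\le\sqrt2D(w_k)$ otherwise.

Let $n=n_k$ be the first index with $m_nD(w_k)\ge1$. Then $m_nD(w_k)\to1$ and $u_n\le w_k$, so (5.16) forces $u_n/w_k\to1$. Pass to a further subsequence with $\Pi_{n,x}\to\Pi$. By (5.16), $\widehat\Pi(t)\le\sqrt t$ for $t\le1$, and $\widehat\Pi(t)\not\equiv t^2$.

The subsequence is thus regular, and $\Pi$ charges $(0,\infty)$. So $\xi_\Pi$ has a nonzero Lévy measure and is neither degenerate nor normal. Lemma 5.5 and the convergence of types theorem [6] exclude a normal limit under any normalization.

(ii) Let $V(0)=\infty$. A regular subsequence exists: take the whole sequence if $V$ is slowly varying, and the one just constructed otherwise. Along it, the estimator has a nondegenerate limit on the scale $r_n$. Since $\sqrt{nh}\,r_n\to\infty$, tightness at the rate $\sqrt{nh}$ is impossible.

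(iii) By Theorem 3.1(i) and convergence of types, we may assume $V(0)=\infty$. Take a regular subsequence with limit $\Pi$, and fix an integer $k\ge2$. By concavity in $t^2$, there is a unique $t_k\in(0,1)$ with $\widehat\Pi(t_k)=1/k$.

Choose indices $n'$ with $m_{n'}/m_n\to k$. Then $u_{n'}/u_n\to t_k$, so $(n')$ is regular with limit transform $k\widehat\Pi(t_kt)$. By (5.13), its limit variable is, up to a shift, $t_k$ times a sum of $k$ independent copies of $\xi_\Pi$. By convergence of types, this sum and $\xi_\Pi$ both have the type of the assumed limit. As $k$ is arbitrary, that limit is stable. □

**Proof of Theorem 3.3** Let $G(t)=t$ and $F(t)=t^{\kappa-1}$ on $[0,1]$. Let $X$ be uniform on $(-1,3)$ and independent of $(Y,T)$, and take $x=0$. Then $D(u)\sim cu^\kappa$ and $r_n\asymp F(u_n)$.

We use the stationary Markov chain $(\eta_i)$ of [4]. From $t\in(0,1]$ it stays at $t$ with probability $1-t$, and is otherwise redrawn from the density $(\gamma+1)s^\gamma$ on $(0,1]$. The variable $\eta_i^\gamma$ is uniform, and by [4] the mixing coefficients are $O(k^{-\gamma})$.

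Let the $X_i$ be i.i.d. and independent of the chain. Given both sequences, draw the pairs $(Y_i,T_i)$ independently, as follows.

- If $X_i\le1$, use the observed law of $(Y,T)$.
- If $X_i>1$, draw $G^*(T_i)$ uniformly on the interval $(2^{-j-1},2^{-j}]$ containing $\eta_i^\gamma$. Then draw $Y_i$ from its observed conditional law given $T_i$.

The marginal law is correct, there are almost surely no ties, and $\alpha(k)=O(k^{-\gamma})$. Observations near $x$ do not involve the chain, so (B0)–(B5) hold with $\lambda=1$. The integral in (B6) has order $r_nu_n^{-\beta}$, which proves (i).

For (ii), choose $y_n$ with $y_n/u_n\to\infty$ and $ny_n^{1+1/\gamma}\to0$, and take $F(y_*)<1/4$. We have
$$P\Big(\min_{i\le n}\eta_i^\gamma\le v\Big)\le v+nv^{1+1/\gamma}.$$
Hence, with probability tending to one, no observation has both $X_i>1$ and $T_i\le y_n$.

We use the ratio theorem [19]: for an i.i.d. sample with continuous distribution function $H$, $\sup|H_n-H|/(H\vee u_n)=o_P(1)$ whenever $nu_n\to\infty$. Apply it to $T$ and $Y$ on $\{X\le1\}$. These observations contribute $\{1/2+o_P(1)\}C_0(t)$ to $C_n(t)$, uniformly on $[u_n,y_*]$. In particular, with probability tending to one, no factor of $G_n$ is omitted on this interval.

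As in [7], the factor at $T_i$ equals $C_n(T_i-)/C_n(T_i)$. All other jumps of $C_n$ are downward. Thus, with probability tending to one,
$$\widetilde G_n(t)\le y_*\frac{C_n(t)}{C_n(y_*)}=\{1+o_P(1)\}\frac{t\bar F(t)}{2\bar F(y_*)}\le\frac{2t}3,\qquad u_n\le t\le y_n .$$

Put $\mathcal N_n=r_n\sum_iK(S_i)\widehat Z_i$. The last bound, Chebyshev's inequality and $r_n\asymp F(u_n)=o(F(y_n))$ give
$$\mathcal N_n\widehat F(y_n+b_n|x)\ge\tfrac32r_n\sum_iK(S_i)Z_iI(u_n<Y_i\le y_n)=\{\tfrac32+o_P(1)\}F(y_n).$$
By (5.10), whose proof did not use (B6), $\widetilde G_n\to G$ in probability uniformly on compact subsets of $(0,1)$. Therefore
$$\mathcal N_n\{\widehat F(y_*|x)-\widehat F(y_*/2|x)\}\xrightarrow{P}F(y_*)-F(y_*/2).$$

On $\{\mathcal N_n>5/4\}$, the second display gives $\sup|\mathcal E_n|\ge c-o_P(1)$. On $\{\mathcal N_n\le5/4\}$, the first display and $F_n^\circ(y_n+b_n)\le F(y_n+2b_n)\sim F(y_n)$ give $\sup|\mathcal E_n|\ge\{1/5-o_P(1)\}F(y_n)$. In both cases the ratio to $r_n$ tends to infinity in probability. □
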